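\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sample-Optimal Parametric Q-Learning with Arbitrary Linear Features}
\author{Claude}
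\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the transition kernel of a discounted Markov decision process (MDP) is linear in $K$ known features, and let $H=1/(1-\gamma)$. Yang and Wang showed that $\wt O(KH^3/\epsilon^2)$ calls to a generative model yield an $\epsilon$-optimal policy, provided that $\epsilon<1$ and that all feature vectors are convex combinations of $K$ anchors. With $M>K$ anchors their bound grows linearly in $M$. We show that for arbitrary features and every $\epsilon\in(0,H]$,
\[
\wt O\big(K\cdot\min\{K,\,1+\log(M/K)\}\cdot H^3/\epsilon^2\big)
\]
samples suffice to find a deterministic stationary policy that is $\epsilon$-optimal from every state. The best previous bound for arbitrary features was $\wt O(K^2H^3/\epsilon^2)$, proved for $\epsilon\le 1/H$. We give a lower bound that matches ours up to logarithmic factors. We also show that the improvement requires adaptive sampling: when $K\gtrsim\log H$, an algorithm that fixes its queries in advance must pay either linearly in $M$ or an extra factor of $H$.
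\end{abstract}

\section{Introduction}

How many simulated transitions does it take to solve a large MDP? For $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, the answer is $SAH^3/\epsilon^2$ up to logarithmic factors, over the whole range of the accuracy $\epsilon$ \citep{azar,sidford,li}. One hopes to replace $SA$ by a much smaller quantity when the transition kernel is linear in $K$ known features.

\citet{yw} achieved this under a geometric condition. If the convex hull of the feature vectors has only $K$ vertices, called \emph{anchors}, then $\wt O(KH^3/\epsilon^2)$ samples suffice for $\epsilon<1$.\footnote{Throughout, $\wt O,\wt\Omega,\wt\Theta$ hide factors polylogarithmic in $K,H,1/\epsilon,1/\delta$. In our results they hide no dependence on $M$, $L$, $S$ or $A$.} In general the hull has $M$ vertices, where $M$ can be as large as $SA$, and their bound holds with $M$ in place of $K$. They also studied a weaker condition, that all features have coordinates of $\ell_1$ norm at most $L$ in some basis of feature vectors. \citet{kitamura} later obtained $\wt O(K^2H^3/\epsilon^2)$ for arbitrary features when $\epsilon\le 1/H$, that is, for sample sizes above $K^2H^5$. Two questions remain.

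\smallskip
{\bf Q1:} What is the true cost of having more than $K$ anchors?

{\bf Q2:} Can that cost be attained at every accuracy, and what kind of sampling does this require?
\smallskip

Both answers involve the quantity
\begin{equation}\label{eq:D}
D:=\min\{K,\ 1+\log(M/K)\}.
\end{equation}
For {\bf Q1}, we show that the minimax sample complexity is
\begin{equation}\label{eq:rate}
\wt\Theta\Big(\min\{KD,\ KL^2H\}\cdot\frac{H^3}{\epsilon^2}\Big).
\end{equation}
Theorem~\ref{thm:lower} gives the lower bound, under mild conditions on the parameters. Our main result, Theorem~\ref{thm:main}, attains the term $KD$. Note that $KD\le\min\{M,K^2\}$, and that $D=1$ in the setting of Yang and Wang. Since $M\le SA$, their rate extends to \emph{every} feature map at the cost of one factor $\log(SA)$.

For {\bf Q2}, our upper bounds hold for all $\epsilon\in(0,H]$. The optimal method chooses its queries according to earlier samples, and this is unavoidable. For $K\gtrsim\log H$, Theorems~\ref{thm:lower} and~\ref{thm:fixed} show that the complexity of non-adaptive sampling is
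\begin{equation}\label{eq:rate-na}
\wt\Theta\Big(\min\{M,\ KDH,\ KL^2H\}\cdot\frac{H^3}{\epsilon^2}\Big).
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
 & Samples (up to logarithms) & Accuracy\\
\hline
\citet{yw} & $MH^3/\epsilon^2$ & $\epsilon<1$\\
\citet{cui}, \citet{wyf} & $MH^3/\epsilon^2$ & $\epsilon\le\sqrt H$\\
\citet{jia} & $KL^2H^4/\epsilon^2$ & $\epsilon\le1$\\
\citet{kitamura} & $K^2H^3/\epsilon^2$ & $\epsilon\le1/H$\\
This paper & $\min\{KD,KL^2H\}\,H^3/\epsilon^2$ & $\epsilon\le H$\\
\hline
\end{tabular}
\caption{Finding an $\epsilon$-optimal policy in a linear transition model. The results in the first two rows are stated for $M=K$ and extend to $M>K$ by appending features.}
\end{table}

Our method has two parts. The outer loop is a variant of the dyadic value iteration that \citet{clz} introduced for tabular MDP. We put it in a form that reduces policy learning to a regression problem. The inner routine solves that problem by alternating between estimating variances and redesigning the experiment. It needs neither a nonnegative factorization of the kernel nor a preliminary estimate of the optimal value. Section~\ref{sec:related} discusses earlier work and the origin of each ingredient. The appendix contains complete proofs.

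\section{Markov Decision Process, Features, Anchors}

\subsection{Preliminaries}

An MDP has finite state and action sets $\cS,\cA$, a transition kernel $P$, rewards $r:\cS\times\cA\to[0,1]$ and a discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ for a state-action pair. For $f:\cS\to\RR$, let
\[
Pf(x)=\sum_{s'}P(s'|x)f(s'),\qquad \sigma_f^2(x)=Pf^2(x)-\big(Pf(x)\big)^2 ,
\]
where $Pf^2$ means $P(f^2)$. Inequalities between functions are pointwise, and $\Pi_{[a,b]}$ is the projection onto $[a,b]$.

A policy is a map $\pi:\cS\to\cA$. Its value $v^\pi$ and the optimal value $v^*$ are the fixed points of the monotone $\gamma$-contractions
\[
\cT_\pi f(s)=(r+\gamma Pf)(s,\pi(s)),\qquad \cT f(s)=\max_a\,(r+\gamma Pf)(s,a).
\]
We call $\pi$ \emph{$\epsilon$-optimal} if $v^\pi\ge v^*-\epsilon$ at every state. All values lie in $[0,H]$, so only $\epsilon\le H$ is of interest.

The learner knows everything except $P$. It may query any pair $x$ and receive an independent sample from $P(\cdot|x)$. An algorithm is \emph{non-adaptive} if it chooses its whole list of queries, possibly at random, before seeing any sample.

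\subsection{Linear Transition Model and Its Geometry}

\begin{definition}[Linear Transition Model, \citealp{yw}]
The MDP is linear in a known feature map $\phi:\cS\times\cA\to\RR^K$ if $P(s'|x)=\phi(x)^\top\psi(s')$ for all $x,s'$ and some unknown $\psi:\cS\to\RR^K$.
\end{definition}

The rewards need not be linear. After deleting redundant coordinates, we may assume that the features span $\RR^K$. For every $f$, the function $Pf$ equals $\phi^\top w$ for some $w\in\RR^K$.

\begin{definition}[Anchors and Regularity]
A set $\cK$ of $M$ pairs is an \emph{anchor set} if for every $x$ there is a probability vector $\lambda(x)$ on $\cK$ with $\phi(x)=\sum_{k\in\cK}\lambda_k(x)\phi(k)$. The features are \emph{$L$-regular} if there is a set $\cR$ of $K$ pairs such that the matrix $\Phi_\cR$ with rows $\phi(x)^\top$, $x\in\cR$, is invertible and $\|\phi(x)^\top\Phi_\cR^{-1}\|_1\le L$ for all $x\in\cS\times\cA$.
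\end{definition}

\begin{remark}[\bf $M$ and $L$ are parameters]
Neither notion restricts the model. The vertices of the convex hull of the features give an anchor set with $K\le M\le SA$. If $\cR$ maximizes $|\det\Phi_\cR|$, then Cramer's rule gives $L\le K$. Both sets depend only on $\phi$, so the learner knows them.
\end{remark}

We write $\cM(K,M,L,\gamma)$ for the class of $\gamma$-discounted MDP that are linear in $L$-regular features of dimension at most $K$ with at most $M$ anchors.

\section{Information-Theoretic Limits}

We begin with what no algorithm can do.

\begin{theorem}[Sample Complexity Lower Bounds]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $M\ge K\ge16$, $L\ge9$, $\gamma\ge3/4$ and $0<\epsilon\le H/64$. Suppose an algorithm makes at most $N$ queries and returns an $\epsilon$-optimal policy with probability at least $2/3$ on every instance in $\cM(K,M,L,\gamma)$. Then
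\[
N\ge c\,\min\{KD,\ KL^2H\}\cdot\frac{H^3}{\epsilon^2}.
\]
If the algorithm is non-adaptive and $K\ge16\log_2H$, then also
\[
N\ge \frac{c}{\log^2H}\,\min\{M,\ KDH,\ KL^2H\}\cdot\frac{H^3}{\epsilon^2}.
\]
\end{theorem}

In the hard instances, each state pays reward $1$ until the process exits to an absorbing state. An action is a pair $(u,z)$ of sign vectors. The vector $u$ changes the exit probability very slightly, and the learner must find its best value. The vector $z$ controls the noise: the exit probability has order $1/H$ at one hidden value of $z$ and is constant at a typical value. Samples are much more informative at the hidden value, and a non-adaptive learner does not know where it is.

The first bound also shows that the anchor condition cannot be relaxed to $L=O(1)$ while keeping the rate $KH^3/\epsilon^2$. For $L=9$ and unrestricted $M$, one loses a factor of order $\min\{K,H\}$.

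\section{A Basic Method with Fixed Designs}

This section presents the outer loop shared by all our algorithms and combines it with non-adaptive estimators. Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
T=\Big\lceil H\log\frac{2H}{\epsilon}\Big\rceil,\qquad J=\lceil\log_2(T+1)\rceil,\qquad \theta=\frac{\epsilon}{10JH},\qquad \iota=\log\frac{2KT}{\delta}.
\end{equation}

\subsection{Algorithm}

The outer loop sees the kernel only through estimates of the following kind.

\begin{definition}[Upper Estimate]\label{def:upper}
Let $f:\cS\to[0,B]$. A function $g:\cS\times\cA\to\RR$ is a \emph{$B$-upper estimate} of $Pf$ if
\[
0\le g-Pf\le\theta\,\big(1+\sigma_f^2/B\big).
\]
\end{definition}

For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit removed. Let $C(t)$ be the set of positive terms of the sequence $t,t^-,(t^-)^-,\dots$, and let $C(0)=\emptyset$. For example, $C(11)=\{11,10,8\}$. Define
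\[
B_t=\sum_{i=t^-}^{t-1}\gamma^i .
\]

Algorithm~\ref{alg:outer} runs optimistic value iteration from zero and caps the increase at step $t$ by $\gamma^{t-1}$. At that step it estimates only the expectation of the increment $\Delta_t=V_t-V_{t^-}$, which lies in $[0,B_t]$. At the end, each state takes its action from the iteration with the largest \emph{score}
\begin{equation}\label{eq:score}
F_t=(1-2\theta J)V_t+\theta\sum_{b\in C(t)}\Big[2(V_t-V_b)+\frac{\Delta_b^2}{B_b}\Big].
\end{equation}

\begin{algorithm}[htb]
\caption{Dyadic Parametric Q-Learning}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon,\delta$ and a routine \textsc{Estimate}
\STATE \textbf{Initialize:} $V_0\gets0$, $Q_0\gets r$, $\pi_0\gets$ any policy
\FOR{$t=1,\dots,T$}
\STATE $\pi_t(s)\gets\arg\max_aQ_{t-1}(s,a)$
\STATE $V_t(s)\gets\Pi_{[V_{t-1}(s),\,V_{t-1}(s)+\gamma^{t-1}]}\,Q_{t-1}(s,\pi_t(s))$
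\STATE $\Delta_t\gets V_t-V_{t^-}$
\STATE $g_t\gets\textsc{Estimate}(\Delta_t,B_t)$ if $B_t>\theta$; otherwise $g_t\gets$ the constant function $B_t$
\STATE $Q_t\gets Q_{t^-}+\gamma g_t$
\ENDFOR
\STATE \textbf{Output:} $\wh\pi(s)=\pi_{t(s)}(s)$, where $t(s)$ is the smallest maximizer of $F_t(s)$ over $0\le t\le T$
\end{algorithmic}
\end{algorithm}

These functions are never tabulated. The algorithm stores the parameters of $g_1,\dots,g_T$ and replays the recursion at a state whenever it needs a value or an action there.

\paragraph{Regression.} Our estimators use a routine $\textsc{Regress}(h,\tau,\beta,\delta')$. Its inputs are a function $h:\cS\to[0,1]$, weights $\tau:\cK\to(0,\infty)$ and numbers $\beta,\delta'\in(0,1)$. It sets
\[
\Lambda=\log\frac{4\min\{M,5^K\}}{\delta'},\qquad n=\Big\lceil\frac{48K\Lambda}{\beta^2}\Big\rceil,
\]
and picks anchors $x_1,\dots,x_n$, with repetition allowed, such that
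\begin{equation}\label{eq:design}
\max_{x\in\cK}\frac{\phi(x)^\top G^{-1}\phi(x)}{\tau(x)^2}\le\frac{3K}{n},\qquad\text{where}\quad G=\sum_{i=1}^n\frac{\phi(x_i)\phi(x_i)^\top}{\tau(x_i)^2}.
\end{equation}
Lemma~\ref{lem:design} constructs such a list. The routine draws $s_i'\sim P(\cdot|x_i)$ and returns the weighted least-squares estimates of $Ph$ and $Ph^2$,
\[
\mu_j(x)=\phi(x)^\top G^{-1}\sum_{i=1}^n\frac{\phi(x_i)\,h(s_i')^j}{\tau(x_i)^2},\qquad j=1,2.
\]
From any pair $\mu=(\mu_1,\mu_2)$ of moment estimates we form
\begin{equation}\label{eq:g}
\wh v[\mu]=\max\big\{0,\ \mu_2-(\Pi_{[0,1]}\mu_1)^2\big\},\qquad g[\mu]=B\mu_1+\frac\theta2\big(1+B\,\wh v[\mu]\big).
\end{equation}

\paragraph{Three fixed designs.} Let $h=f/B$. Each of the following implements $\textsc{Estimate}(f,B)$ with queries that do not depend on $f$.
\begin{enumerate}
\item[(a)] \emph{All anchors.} Let $\beta=\theta/(16\sqrt B)$. Query each anchor $k$ a total of $\lceil2\beta^{-2}\log(4MT/\delta)\rceil$ times, and let $\mu_j(k)$ be the sample mean of $h^j$. For a pair $x$ that is not an anchor, set $\mu_j(x)=\sum_k\lambda_k(x)\mu_j(k)$. Return $g[\mu]$.
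\item[(b)] \emph{Unweighted regression.} Let $\mu=\textsc{Regress}(h,1,\theta/(2B),\delta/T)$. Return $B\mu_1+\theta/2$.
\item[(c)] \emph{A basis.} Query each pair in $\cR$ a total of $\lceil2L^2B^2\iota/\theta^2\rceil$ times, and let $\wh m\in\RR^K$ hold the sample means of $f$. Return $\phi^\top\Phi_\cR^{-1}\wh m+\theta/2$.
\end{enumerate}

\subsection{Policy Error and Sample Complexity}

The guarantee for the outer loop is deterministic and holds in any MDP.

\begin{proposition}[Reduction to Upper Estimates]\label{prop:outer}
In Algorithm~\ref{alg:outer}, $0\le\Delta_t\le B_t\le H$ for all $t$, and $\sum_{t=1}^TB_t\le JH$. If every $g_t$ is a $B_t$-upper estimate of $P\Delta_t$, then $\wh\pi$ is $\epsilon$-optimal.
\end{proposition}

\begin{theorem}[Non-Adaptive Sample Complexity]\label{thm:fixed}
Let the MDP be linear in $\phi$, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. With any one of the estimators (a), (b), (c), Algorithm~\ref{alg:outer} is non-adaptive and returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The respective numbers of samples are
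\[
O\Big(M\log\frac{2MT}{\delta}\cdot\frac{J^3H^3}{\epsilon^2}\Big),\qquad
O\Big(K(D+\iota)\cdot\frac{J^3H^4}{\epsilon^2}\Big),\qquad
O\Big(KL^2\iota\cdot\frac{J^3H^4}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{remark}[\bf Optimality among fixed designs]
Choosing the estimator according to the smallest of $M$, $KDH$ and $KL^2H$ gives the upper bound in \eqref{eq:rate-na}. Option (a) is then chosen only if $M\le K^2H$, so its factor $\log M$ is absorbed by $\wt O$. The algorithms of \citet{yw}, \citet{cui} and \citet{wyf} are non-adaptive as well. In the setting of Theorem~\ref{thm:lower}, no sharper analysis of them can remove the linear dependence on $M$ in the range $M\le KH$.
\end{remark}

\section{Sample-Optimal Learning with Adaptive Designs}

\subsection{Extrapolation and Variance}

By Proposition~\ref{prop:outer}, an estimator whose cost is proportional to $B/\theta^2$ gives the rate $H^3/\epsilon^2$. Estimator (a) has this cost because it only interpolates, and the variance under a mixture is at least the average variance of its components. However, it must visit every anchor. Estimator (b) visits few anchors, but it extrapolates, so noise from pairs of high variance spoils the estimates at pairs of low variance. Its cost is proportional to $B^2/\theta^2$.

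Regression with weights $\tau\approx\sigma_h$ avoids both defects. These weights are unknown, and estimating them by unweighted regression runs into the same extrapolation error. We therefore learn them in stages.

\subsection{Achieving the Optimal Rate}

\begin{algorithm}[htb]
\caption{$\textsc{Estimate}(f,B)$ by Iterated Redesign}\label{alg:inner}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f:\cS\to[0,B]$ with $B>\theta$
\STATE \textbf{Initialize:} $h\gets f/B$, \ $\beta\gets\theta/(16\sqrt B)$, \ $R\gets1+\lceil\log_2\log_2(1/\beta)\rceil$, \ $\tau_1\gets1$
\FOR{$i=1,\dots,R$}
\STATE $\mu^{(i)}\gets\textsc{Regress}(h,\tau_i,\beta,\delta/(TR))$
\STATE $\tau_{i+1}\gets\big(\wh v[\mu^{(i)}]+4\beta\tau_i\big)^{1/2}$ on $\cK$
\ENDFOR
\STATE \textbf{Output:} $g[\mu^{(R)}]$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Improving the weights.} Algorithm~\ref{alg:inner} maintains an upper bound $\tau_i$ on $\sigma_h$. A regression with weights $\tau_i$ estimates $\sigma_h^2$ to within $4\beta\tau_i$, which gives a better upper bound. Each round takes the square root of the approximation ratio, so $O(\log\log(1/\beta))$ rounds of equal size suffice.

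\smallskip
\noindent\textbf{Using the anchors.} The errors need to be controlled only at the anchors, because they are linear in $\phi(x)$ while $\sigma_h(x)$ is concave in $\phi(x)$. The anchors enter the sample size through a union bound, and when $M$ is large most of them are never queried.

\smallskip
\noindent\textbf{Parametrization.} Each output $g_t$ is determined by two vectors in $\RR^K$. The final policy is therefore described by $O(KT)$ numbers.

\subsection{Main Guarantee}

\begin{theorem}[Near-Optimal Sample Complexity for Arbitrary Features]\label{thm:main}
Let the MDP be linear in $\phi:\cS\times\cA\to\RR^K$, let $M$ be the size of an anchor set, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Then Algorithm~\ref{alg:outer}, with Algorithm~\ref{alg:inner} as its estimator, uses
\[
N=O\Big(K(D+\iota)\cdot\frac{J^4H^3}{\epsilon^2}\Big)
=\wt O\bigg(\frac{K\cdot\min\{K,\,1+\log(M/K)\}}{(1-\gamma)^3\,\epsilon^2}\bigg)
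\]
samples. With probability at least $1-\delta$, its output $\wh\pi$ is $\epsilon$-optimal from every initial state.
\end{theorem}

\begin{proof}[Proof Sketch]
Each round of Algorithm~\ref{alg:inner} costs $\wt O(KDB/\theta^2)$ samples. In the last round the weights are at most $2(\sigma_h+8\beta)$, so both moments have error $O(\beta\sigma_h+\beta^2)$. This is the accuracy that $\beta^{-2}$ direct samples at every pair would give, and it makes the output an upper estimate. Since $\sum_tB_t\le JH$, the total cost is $\wt O(KDH/\theta^2)$.

It remains to explain why upper estimates suffice. Optimism and the cap on updates keep the Bellman residual of every iterate at most $1$ at every pair. This lets the sum in \eqref{eq:score} absorb all the variance terms. We obtain $F_{t+1}(s)\le\cT_{\pi_{t+1}}F_t(s)+3\theta J$ whenever the score increases at $s$. Hence $F=\max_tF_t$ satisfies $F\le\cT_{\wh\pi}F+3\theta J$, and so $v^{\wh\pi}\ge F-3\theta JH$. By optimism, $F\ge v^*-\gamma^TH-2\theta JH$. The full proof is in Appendices~\ref{app:outer} and~\ref{app:main}.
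\end{proof}

\begin{remark}[\bf Sample optimality]
Use Algorithm~\ref{alg:inner} if $D\le L^2H$ and estimator (c) otherwise. This attains \eqref{eq:rate} and matches Theorem~\ref{thm:lower} in $K,M,L,H$ and $\epsilon$ simultaneously, up to logarithmic factors.
\end{remark}

\begin{remark}[\bf Size of the improvement]
If $M$ is polynomial in $K$ and $H$, we obtain $\wt O(KH^3/\epsilon^2)$. For $M=K^2$, the earlier bounds with cubic dependence on $H$ are larger by a factor of $K$, however small $\epsilon$ is. For unrestricted features, an $(H/100)$-optimal policy costs $\wt O(K^2H)$ samples.
\end{remark}

\begin{remark}[\bf The value of adaptivity]
For tabular MDP, and for $M=K$, sampling all anchors equally often is minimax optimal up to logarithms. For $M=\lceil KH\rceil$ and $K\ge16\log_2H$, adaptive algorithms need $\wt\Theta(KH^3/\epsilon^2)$ samples, while non-adaptive ones need $\wt\Theta(KH^4/\epsilon^2)$.
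\end{remark}

\section{Related Literature}\label{sec:related}

For tabular MDP, \citet{azar} identified the rate $SAH^3/\epsilon^2$. It was attained for policy learning with $\epsilon\le1$ by \citet{sidford}, with $\epsilon\le\sqrt H$ by \citet{agarwal}, and with $\epsilon\le H$ by \citet{li}. \citet{zurek} determined the logarithmic factor for non-adaptive sampling. The last three works solve an empirical MDP. This approach does not transfer directly to general features, because a regression estimate of the kernel can have negative entries \citep{cui}.

Capped value updates were used by \citet{jin}. \citet{clz} gave a model-free tabular algorithm that is optimal for all $\epsilon<H$. They combine capped optimistic updates, a dyadic decomposition of the iterates, and a policy chosen by maximizing a corrected value over the iterations. Algorithm~\ref{alg:outer} uses all three ideas, and our full range of $\epsilon$ rests on them. Their iterates descend through epochs that each halve the error. Ours ascend in a single pass, and the score \eqref{eq:score} gives a short proof that applies to any estimator satisfying Definition~\ref{def:upper}. We claim no new rate for tabular MDP. Certifying a policy by an inequality $V\le\cT_\pi V$ is the monotonicity technique of \citet{sidford}.

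For linear transition models, the anchor and regularity conditions come from \citet{yw}, as does the concavity inequality \eqref{eq:concave}. \citet{cui} and \citet{wyf} extended the anchor result to $\epsilon\le\sqrt H$. Under $L$-regularity, Yang and Wang obtained $\wt O(KL^2H^7/\epsilon^2)$. \citet{jia} obtained $\wt O(KL^2H^4/\epsilon^2)$ for $\epsilon\le1$ in feature-based turn-based games; see Table~1 of \citet{cui}. For that rate, our contributions are the range of $\epsilon$ and the lower bound.

For general features, \citet{lsw} used the optimal designs of \citet{kw} for learning with a generative model, and \citet{taupin} obtained $\wt O(K^2H^4/\epsilon^2)$. The closest work to Theorem~\ref{thm:main} is \citet{kitamura}, who showed that a variance-weighted design gives $\wt O(K^2H^3/\epsilon^2)$. They learn one set of weights by unweighted regression from a preliminary estimate of $v^*$. Their guarantee is for $\epsilon\le1/H$, linear rewards and a non-stationary policy. Estimating a variance by regressing two moments appears in \citet{zhou}, and \citet{weltz} study experimental design with unknown heteroskedastic noise. The choice between a union bound over arms and a net of the sphere is standard in linear bandits.

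A lower bound of $\wt\Omega(KH^3/\epsilon^2)$ is due to \citet{yw}, and one of $\Omega(K^2H^3/\epsilon^2)$ for unrestricted features is due to \citet{weisz}. Our construction starts from the familiar two-state instance with a hypercube of actions \citep{zhou,weisz}. We add the noise coordinates $z$ and a basis of probe actions, which yield the dependence on $L$ and the separation between adaptive and non-adaptive sampling.

\section{Remarks}

With adaptive sampling, additional anchors cost only a logarithmic factor, and the optimal rate holds at every accuracy. Several questions are left open. We have not optimized the logarithmic factors. Our lower bounds do not cover $L$ close to $1$, and the non-adaptive bound does not cover $K\ll\log H$. We assume that the linear model is exact. Finally, our algorithm uses $\wt O(H)$ rounds of adaptivity, and we do not know how few rounds suffice.

\appendix

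\section{Proof of Proposition~\ref{prop:outer}}\label{app:outer}

\subsection{Notation and Basic Properties}

The projection in Algorithm~\ref{alg:outer} gives $0\le V_{t+1}-V_t\le\gamma^t$. Hence $0\le\Delta_t\le B_t\le H$, whatever the estimates are. Since $T<2^J$, we have $|C(t)|\le J$, and $t-t^-=2^j$ for some $0\le j<J$. For a fixed $j$, the corresponding $t$ are odd multiples of $2^j$. Their intervals $[t^-,t)$ are disjoint, so their $B_t$ sum to at most $H$. Thus $\sum_tB_t\le JH$.

From now on, assume that every $g_t$ is an upper estimate. We have $V_t=\sum_{b\in C(t)}\Delta_b$ and $Q_t=r+\gamma\sum_{b\in C(t)}g_b$, so
\begin{equation}\label{eq:Q}
0\le Q_t-(r+\gamma PV_t)\le\theta\sum_{b\in C(t)}\Big(1+\frac{\gamma\sigma^2_{\Delta_b}}{B_b}\Big).
\end{equation}
Define
\[
\rho_t(s,a)=(r+\gamma PV_t)(s,a)-V_t(s),\qquad
\Psi_t=\sum_{b\in C(t)}\Big[2(V_t-V_b)+\frac{\Delta_b^2}{B_b}\Big].
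\]
Then $F_t=(1-2\theta J)V_t+\theta\Psi_t$, where $\Psi_t\ge0$ and $2\theta J\le1/5$.

\begin{lemma}[Bounded Residuals]\label{lem:res}
We have $\rho_t\le\gamma^t$ for $0\le t\le T$, and $V_{t+1}\ge\cT V_t$ for $0\le t<T$.
\end{lemma}
\begin{proof}
First, $\rho_0=r\le1$. Suppose that $\rho_t\le\gamma^t$, that is, $\cT V_t\le V_t+\gamma^t$. By \eqref{eq:Q},
\[
V_{t+1}(s)\ge\min\big\{\max_aQ_t(s,a),\ V_t(s)+\gamma^t\big\}\ge\cT V_t(s).
\]
Therefore $\rho_{t+1}(s,a)\le\cT V_t(s)-V_{t+1}(s)+\gamma P(V_{t+1}-V_t)(s,a)\le\gamma^{t+1}$.
\end{proof}

\subsection{Two Inequalities for the Score}

\begin{lemma}\label{lem:growth}
For $0\le t<T$, we have $F_{t+1}-F_t\le V_{t+1}-V_t$.
\end{lemma}
\begin{proof}
Let $d=V_{t+1}-V_t\in[0,\gamma^t]$ and $t_0=(t+1)^-$. Then $t+1=t_0+2^j$ for some $j$ with $t_0$ divisible by $2^{j+1}$, and $t=t_0+\sum_{i<j}2^i$. Hence $C(t+1)=C(t_0)\cup\{t+1\}$ and $C(t)=C(t_0)\cup C'$, where the intervals $[b^-,b)$, $b\in C'$, partition $[t_0,t)$. It follows that
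\[
\Delta_{t+1}=d+\sum_{b\in C'}\Delta_b,\qquad B_{t+1}=\gamma^t+\sum_{b\in C'}B_b.
\]
By the Cauchy--Schwarz inequality,
\[
\frac{\Delta_{t+1}^2}{B_{t+1}}\le\frac{d^2}{\gamma^t}+\sum_{b\in C'}\frac{\Delta_b^2}{B_b}\le d+\sum_{b\in C'}\frac{\Delta_b^2}{B_b}.
\]
Now compare the linear terms of $\Psi_t$ and $\Psi_{t+1}$. Those with $b\in C'$ are nonnegative and disappear. The new one, with $b=t+1$, is zero. Each of the at most $J-1$ terms with $b\in C(t_0)$ grows by $2d$. Thus $\Psi_{t+1}-\Psi_t\le2Jd$, which gives $F_{t+1}-F_t\le d$.
\end{proof}

\begin{lemma}\label{lem:step}
If $0\le t<T$ and $F_{t+1}(s)>F_t(s)$, then $F_{t+1}(s)\le\cT_{\pi_{t+1}}F_t(s)+3\theta J$.
\end{lemma}
\begin{proof}
Let $x=(s,\pi_{t+1}(s))$. In this proof, all functions of a state-action pair are evaluated at $x$. Define the linear functional $\nabla f=\gamma Pf(x)-f(s)$, so that $\rho_b=r+\nabla V_b$ for every $b$.

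Fix $b\in C(t)$. Since $\gamma\le1$,
\[
\gamma\sigma^2_{\Delta_b}\le\gamma P\Delta_b^2-(\gamma P\Delta_b)^2
=\nabla(\Delta_b^2)+\big(\Delta_b(s)+\gamma P\Delta_b\big)\cdot(-\nabla\Delta_b).
\]
The first factor of the last product lies in $[0,2B_b]$. By Lemma~\ref{lem:res}, the second satisfies $-\nabla\Delta_b=\rho_{b^-}-\rho_b\le1-\rho_b$, and $1-\rho_b\ge0$. The product is therefore at most $2B_b(1-\rho_b)$. Substituting $1-\rho_b=1-\rho_t+\nabla(V_t-V_b)$ gives
\begin{equation}\label{eq:var}
\frac{\gamma\sigma^2_{\Delta_b}}{B_b}\le2(1-\rho_t)+\nabla\Big[2(V_t-V_b)+\frac{\Delta_b^2}{B_b}\Big].
\end{equation}

By Lemma~\ref{lem:growth} and the hypothesis, $V_{t+1}(s)>V_t(s)$. The update rule then implies $V_{t+1}(s)\le Q_t(x)$. Using Lemma~\ref{lem:growth}, then \eqref{eq:Q} and \eqref{eq:var}, and then $3-2\rho_t\ge0$, we obtain
\begin{align*}
F_{t+1}(s)-F_t(s)\le Q_t(x)-V_t(s)
&\le\rho_t+\theta\,|C(t)|\,(3-2\rho_t)+\theta\nabla\Psi_t\\
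&\le(1-2\theta J)\rho_t+3\theta J+\theta\nabla\Psi_t\\
&=(1-2\theta J)r+3\theta J+\nabla F_t.
\end{align*}
Add $F_t(s)$ to both sides and use $r\ge0$.
\end{proof}

\subsection{Value of the Output Policy}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
Let $F=\max_{0\le t\le T}F_t\ge F_0=0$. We claim that $F\le\cT_{\wh\pi}F+3\theta J$. If $t(s)=0$, then $F(s)=0$ and the claim holds at $s$. Otherwise write $t(s)=t+1$. Since $t(s)$ is the smallest maximizer, $F_{t+1}(s)>F_t(s)$. The claim at $s$ then follows from Lemma~\ref{lem:step} and $F_t\le F$.

Iterating the claim gives $F\le v^{\wh\pi}+3\theta JH$. Lemma~\ref{lem:res} and the monotonicity of $\cT$ give $V_T\ge\cT^T0\ge v^*-\gamma^TH$. Also $V_T\le H$, so
\[
F\ge F_T\ge(1-2\theta J)V_T\ge v^*-\gamma^TH-2\theta JH.
\]
By \eqref{eq:params}, $\gamma^TH\le\epsilon/2$ and $5\theta JH=\epsilon/2$. Hence $v^{\wh\pi}\ge v^*-\epsilon$.
\end{proof}

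\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The Instances}

Set $p=1/H\le1/4$, $\alpha=32\epsilon/H\le1/2$ and $\ell=(L-1)/4\ge\max\{2,L/5\}$. Let
\[
d=\max\big\{2,\ \lfloor\min\{K/8,\ \log_2(M/K)\}\rfloor\big\},\qquad m=\lfloor K/(8d)\rfloor.
\]
Since $2\le d\le K/8$, we have $m\ge1$ and
\begin{equation}\label{eq:sizes}
K/16\le md\le K/8,\qquad d\ge D/16,\qquad 2^d\le4M/K.
\end{equation}
Write $d=k+n$, with integers $k,n\ge1$ to be chosen later.

The states are $0,1,\dots,m$. State $0$ is absorbing with reward $0$, and the other states have reward $1$. The actions are vectors $(u,z)\in\RR^k\times\RR^n$ of two kinds. The \emph{corners} are the $2^d$ sign vectors. The $d+1$ \emph{probes} are $(0,0)$, the vectors $(\frac k\ell e_j,0)$ for $j\le k$, and the vectors $(0,\frac n\ell e_j)$ for $j\le n$.

The unknown parameters are $\omega=(\omega_1,\dots,\omega_m)\in(\{\pm1\}^k)^m$ and $\zeta\in\{\pm1\}^n$. At state $i\ge1$, action $(u,z)$ leads to state $0$ with probability
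\[
q_i(u,z)=p\Big(1-\frac{\alpha\,\omega_i^\top u}{k}\Big)+\frac14\Big(1-\frac{\zeta^\top z}{n}\Big),
\]
and otherwise stays at $i$. Let $\chi(z)$ be the Hamming distance between $z$ and $\zeta$. Then
\begin{equation}\label{eq:qbounds}
q_i\le\frac78\ \text{ always},\qquad q_i\ge\frac12\Big(p+\frac{\chi(z)}{n}\Big)\ \text{ at corners},\qquad q_i\ge\frac18+\frac{3p}4\ge p\ \text{ at probes}.
\end{equation}

The feature vector of $(i,(u,z))$ has $(1,u,z)$ in the $i$th of $m$ blocks and zeros elsewhere. All pairs at state $0$ have the unit vector in one further coordinate. The features do not depend on $(\omega,\zeta)$. The MDP is linear in them because $q_i$ is affine. We check that it belongs to $\cM(K,M,L,\gamma)$.
\begin{itemize}
\item The dimension is $m(d+1)+1\le2md\le K$.
\item The number of distinct features is $m(2^d+d+1)+1\le m2^{d+1}\le M$, by \eqref{eq:sizes}.
\item Let $\cR$ consist of the probes at the states $i\ge1$ and one pair at state $0$. A corner $(u,z)$ has coefficients $\ell u_j/k$ and $\ell z_j/n$ on the nonzero probes, and their absolute values sum to $2\ell$. Its coefficient on $(0,0)$ is one minus their sum. The $\ell_1$ norm is thus at most $4\ell+1=L$.
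\end{itemize}

\subsection{A Good Policy Reveals $\omega$}

A policy with exit probability $q$ at state $i$ has value $1/(p+\gamma q)$ there. The smallest exit probability is $p(1-\alpha)$, attained at $(\omega_i,\zeta)$. If $q\ge p(1-3\alpha/4)$, then the loss at $i$ is at least
\[
\frac{H}{1+\gamma(1-\alpha)}-\frac{H}{1+\gamma(1-3\alpha/4)}\ge\frac{\gamma\alpha H}{16}\ge\frac{3\epsilon}2.
\]
So at each $i\ge1$, an $\epsilon$-optimal policy plays a corner with $\omega_i^\top u>3k/4$. Such a $u$ differs from $\omega_i$ in fewer than $k/8$ coordinates.

Let $\wh\omega_i$ be the vector $u$ that the output policy plays at $i$ if it plays a corner, and the all-ones vector otherwise. Draw $(\omega,\zeta)$ uniformly at random. The expected fraction $\eta$ of the $mk$ coordinates at which $\wh\omega$ and $\omega$ differ satisfies $\eta\le\frac23\cdot\frac18+\frac13=\frac5{12}$.

We now apply Assouad's argument. Let $\PP_{\omega,\zeta}$ be the law of the queries, samples and output, and let $\omega^{ij}$ be $\omega$ with coordinate $(i,j)$ flipped. The probabilities of misestimating that coordinate under $\omega$ and under $\omega^{ij}$ sum to at least $1-\mathrm{TV}(\PP_{\omega,\zeta},\PP_{\omega^{ij},\zeta})$. Average over $\omega,\zeta,i,j$, and apply the inequalities of Pinsker and Jensen. This gives $2\eta\ge1-(\overline{\KL}/2)^{1/2}$, where $\overline{\KL}$ is the average divergence. Hence $\overline{\KL}\ge1/18$, that is,
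\begin{equation}\label{eq:assouad}
\EE_{\omega,\zeta}\sum_{i,j}\KL\big(\PP_{\omega,\zeta}\,\|\,\PP_{\omega^{ij},\zeta}\big)\ge\frac{mk}{18}.
\end{equation}

\subsection{Information per Query}

We may assume that there are exactly $N$ queries $x_1,\dots,x_N$. By the chain rule, the left side of \eqref{eq:assouad} equals $\sum_{t\le N}\EE\,I(x_t)$, where
\[
I(x)=\sum_{i,j}\KL\big(P_{\omega,\zeta}(\cdot|x)\,\|\,P_{\omega^{ij},\zeta}(\cdot|x)\big).
\]
The divergence between Bernoulli laws with means $q$ and $q'\le7/8$ is at most $(q-q')^2/(q'(1-q'))\le8(q-q')^2/q'$. Queries at state $0$ have $I=0$. At a corner, exactly $k$ flips change the exit probability, each by $2p\alpha/k$. At a probe, at most one flip changes it, by $2p\alpha/\ell$. By \eqref{eq:qbounds},
\[
I\le\frac{64p^2\alpha^2}{k\,(p+\chi(z)/n)}\ \text{ at corners},\qquad I\le\frac{256p^2\alpha^2}{\ell^2}\ \text{ at probes}.
\]
For any algorithm, $1/(p+\chi/n)\le H$. For a non-adaptive algorithm, the queries are independent of $\zeta$. Given that the query is a particular corner, $\chi$ is then binomial with parameters $(n,1/2)$. Since $\EE[1/(\chi+1)]\le2/(n+1)$,
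\[
\EE\frac1{p+\chi/n}\le H2^{-n}+\EE\frac{2n}{\chi+1}\le H2^{-n}+4\le\frac{5H}{\min\{2^n,H\}}.
\]
Let $W=1$ for a general algorithm and $W=\min\{2^n,H\}$ for a non-adaptive one. In both cases, $\EE\,I(x_t)\le320\,p\alpha^2/\min\{kW,\ell^2H\}$. Since $p\alpha^2=1024\,\epsilon^2/H^3$, inequality \eqref{eq:assouad} yields
\begin{equation}\label{eq:master}
N\ge c_0\,mk\,\min\{kW,\ \ell^2H\}\cdot\frac{H^3}{\epsilon^2}
\end{equation}
for a universal constant $c_0>0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first bound, take $n=1$ and $k=d-1\ge d/2$ in \eqref{eq:master}, and use \eqref{eq:sizes}.

For the second, take $n=\min\{d-1,\lceil\log_2H\rceil\}$ and $k=d-n$. Then $k\ge d/(n+1)\ge d/(2\log_2H)$, so
\[
mk\ge\frac{K}{32\log_2H},\qquad k\ge\frac{D}{32\log_2H}.
\]
If $2^n\ge H$, then $W=H$, and \eqref{eq:master} gives $N\ge cK\min\{D,L^2\}H^4/(\epsilon^2\log^2H)$.

If $2^n<H$, then $n=d-1$ and $k=1$. Moreover $d<1+\log_2H\le K/8-1<\lfloor K/8\rfloor$. The definition of $d$ then forces $d\ge\lfloor\log_2(M/K)\rfloor$. Thus $\min\{kW,\ell^2H\}=2^{d-1}\ge M/(4K)$, and \eqref{eq:master} gives $N\ge cMH^3/(\epsilon^2\log H)$. Either case implies the stated bound.
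\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}

We use Bernstein's inequality in the following form. If $X_1,\dots,X_n$ are independent and centered, $|X_i|\le b$ and $\sum_i\EE X_i^2\le v$, then
\begin{equation}\label{eq:bern}
\PP\Big(\Big|\sum_iX_i\Big|>\sqrt{2v\Lambda}+\tfrac23b\Lambda\Big)\le2e^{-\Lambda}.
\end{equation}
We also use two facts about a function $h:\cS\to[0,1]$. Both hold because $y\mapsto y^2/2$ is $1$-Lipschitz on $[0,1]$. First, $\sigma_{h^2/2}\le\sigma_h$. Second, at any pair and for any $e\ge0$,
\begin{equation}\label{eq:vhat}
|\mu_j-Ph^j|\le je\ \ (j=1,2)\qquad\Longrightarrow\qquad\big|\wh v[\mu]-\sigma_h^2\big|\le4e.
\end{equation}

\subsection{Design and Regression}

The next lemma is the classical exchange argument for optimal designs \citep{fedorov}.

\begin{lemma}\label{lem:design}
For all positive weights $\tau$ and all $n\ge3K$, there is a list of $n$ anchors satisfying \eqref{eq:design}.
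\end{lemma}
\begin{proof}
The vectors $y(x)=\phi(x)/\tau(x)$, $x\in\cK$, span $\RR^K$. Start from any list that contains a basis, and write $y_i=y(x_i)$. Suppose that some $y=y(x)$ has $y^\top G^{-1}y>3K/n$, and let $G'=G+yy^\top$. Since $\sum_iy_i^\top G'^{-1}y_i=\mathrm{tr}(G'^{-1}G)\le K$, some $i$ has $y_i^\top G'^{-1}y_i\le K/n$. Replacing $x_i$ by $x$ multiplies $\det G$ by at least $(1+3K/n)(1-K/n)\ge1+K/n$. There are finitely many lists, so the process stops at one that satisfies \eqref{eq:design}.
\end{proof}

\begin{lemma}[Accuracy of \textsc{Regress}]\label{lem:regress}
Suppose that $\tau\ge\max\{\sigma_h,\beta\}$ on $\cK$. With probability at least $1-\delta'$, the output of $\textsc{Regress}(h,\tau,\beta,\delta')$ satisfies $|\mu_j-Ph^j|\le j\beta\tau$ on $\cK$ for $j=1,2$.
\end{lemma}
\begin{proof}
Fix $j$ and let $q=h^j/j$. Then $q$ takes values in $[0,1]$ and $\sigma_q\le\sigma_h$. The variables $\xi_i=(q(s_i')-Pq(x_i))/\tau(x_i)$ are independent and centered, with $\EE\xi_i^2\le1$ and $|\xi_i|\le1/\beta$.

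For $x\in\cK$, let $\bar y(x)=G^{-1/2}\phi(x)/\tau(x)$. Then $\sum_i\bar y(x_i)\bar y(x_i)^\top$ is the identity, and \eqref{eq:design} gives
\[
\|\bar y(x)\|_2\le\sqrt{3K/n}\le\frac{\beta}{4\sqrt\Lambda}.
\]
Since $Pq$ is linear in $\phi$,
\[
\frac{\mu_j(x)/j-Pq(x)}{\tau(x)}=\bar y(x)^\top Z,\qquad\text{where}\quad Z=\sum_i\bar y(x_i)\,\xi_i.
\]
For a fixed unit vector $e$, apply \eqref{eq:bern} with $v=1$ and $b=1/(4\sqrt\Lambda)$. This gives $|e^\top Z|\le2\sqrt\Lambda$, except with probability $2e^{-\Lambda}$.

If $M\le5^K$, take a union bound over the directions of the $M$ vectors $\bar y(x)$. Otherwise take a union bound over a $\frac12$-net of the unit sphere with at most $5^K$ points, which gives $\|Z\|_2\le4\sqrt\Lambda$. In both cases, $|\bar y(x)^\top Z|\le4\sqrt\Lambda\,\|\bar y(x)\|_2\le\beta$ for all $x\in\cK$. The total failure probability over $j=1,2$ is at most $4\min\{M,5^K\}e^{-\Lambda}=\delta'$.
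\end{proof}

For counting samples, note that \eqref{eq:D} implies
\begin{equation}\label{eq:logM}
\log\min\{M,5^K\}\le2D+\log K.
\end{equation}

\subsection{From Anchors to All Pairs}

\begin{lemma}\label{lem:extend}
Let $f:\cS\to[0,B]$, $h=f/B$ and $\beta=\theta/(16\sqrt B)$. For $j=1,2$, suppose that $\mu_j(x)=\sum_k\lambda_k(x)\mu_j(k)$ for all $x\notin\cK$, and that
\begin{equation}\label{eq:moments}
|\mu_j-Ph^j|\le2j\beta(\sigma_h+8\beta)
\end{equation}
holds on $\cK$. Then $g[\mu]$ is a $B$-upper estimate of $Pf$.
\end{lemma}
\begin{proof}
By linearity, $P(\cdot|x)=\sum_k\lambda_k(x)P(\cdot|k)$. As observed by \citet{yw}, Jensen's inequality and the law of total variance give
\begin{equation}\label{eq:concave}
\sum_k\lambda_k(x)\sigma_h(k)\le\Big(\sum_k\lambda_k(x)\sigma_h^2(k)\Big)^{1/2}\le\sigma_h(x).
\end{equation}
Hence \eqref{eq:moments} holds at every pair.

Fix a pair, and let $e=2\beta(\sigma_h+8\beta)$ and $Y=\sigma_h^2+1/B$. Using $2\sigma_h/\sqrt B\le Y$ and $\theta\le1$,
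\[
e=\frac{\theta}{16}\cdot\frac{2\sigma_h}{\sqrt B}+\frac{\theta^2}{16B}\le\frac{\theta Y}8.
\]
By \eqref{eq:g} and \eqref{eq:vhat},
\[
\Big|\frac{g[\mu]}B-Ph-\frac{\theta Y}2\Big|\le|\mu_1-Ph|+\frac\theta2\big|\wh v[\mu]-\sigma_h^2\big|\le3e\le\frac{\theta Y}2.
\]
Therefore $0\le g[\mu]-Pf\le\theta BY=\theta(1+\sigma_f^2/B)$.
\end{proof}

\subsection{The Three Estimators}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The numbers $B_t$ are deterministic, so all queries can be listed in advance. If $B_t\le\theta$, the constant $B_t$ is an upper estimate and costs no samples. Otherwise, $\Delta_t$ is determined by the samples of earlier calls, and call $t$ uses fresh ones. By Proposition~\ref{prop:outer} and a union bound, it suffices to show that each estimator fails with probability at most $\delta/T$ for a fixed $f:\cS\to[0,B]$ with $B>\theta$. For such $B$, rounding up changes each sample size by at most a factor of $2$.

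(a) Apply \eqref{eq:bern} to $h$ and $h^2/2$ at each anchor, with $\Lambda=\log(4MT/\delta)$. With probability at least $1-\delta/T$, we get $|\mu_j-Ph^j|\le j\beta(\sigma_h+\beta)$ on $\cK$, and Lemma~\ref{lem:extend} applies. The cost is $O(M\log(2MT/\delta)B/\theta^2)$.

(b) The weights $\tau=1$ satisfy the hypothesis of Lemma~\ref{lem:regress}. So with probability at least $1-\delta/T$, $|B\mu_1-Pf|\le\theta/2$ on $\cK$, and hence everywhere by convexity. The output then exceeds $Pf$ by an amount in $[0,\theta]$. By \eqref{eq:logM}, the cost is $O(K(D+\iota)B^2/\theta^2)$.

(c) By Hoeffding's inequality, all $K$ sample means are within $\theta/(2L)$ of their expectations, except with probability $2Ke^{-\iota}=\delta/T$. Regularity then gives $|\phi^\top\Phi_\cR^{-1}\wh m-Pf|\le\theta/2$ everywhere. The cost is $O(KL^2\iota B^2/\theta^2)$.

Finally, sum over $t$, using $\sum_tB_t\le JH$, $\sum_tB_t^2\le JH^2$ and $\theta^{-2}=100J^2H^2/\epsilon^2$.
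\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Accuracy of Algorithm~\ref{alg:inner}]\label{lem:inner}
Fix $f:\cS\to[0,B]$ with $\theta<B\le H$. Algorithm~\ref{alg:inner} uses $O(K(D+\iota)JB/\theta^2)$ samples. With probability at least $1-\delta/T$, it returns a $B$-upper estimate of $Pf$.
\end{lemma}
\begin{proof}
Since $B>\theta$, we have $\beta\le\sqrt\theta/16\le1/16$. Let $c_i=(1/\beta)^{2^{1-i}}\ge1$, so that $c_{i+1}^2=c_i$. We show by induction that, as long as the conclusion of Lemma~\ref{lem:regress} has held in all earlier rounds,
\begin{equation}\label{eq:tau}
\max\{\sigma_h,\beta\}\le\tau_i\le c_i(\sigma_h+8\beta)\qquad\text{on }\cK.
\end{equation}
This holds for $\tau_1=1$. Suppose that it holds for $\tau_i$. The weights $\tau_i$ and the design are determined before round $i$ draws its samples. So Lemma~\ref{lem:regress} applies conditionally on the past. Except with probability $\delta/(TR)$, it gives
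\begin{equation}\label{eq:round}
|\mu_j^{(i)}-Ph^j|\le j\beta\tau_i\qquad\text{on }\cK,\quad j=1,2.
\end{equation}
By \eqref{eq:vhat}, $|\wh v[\mu^{(i)}]-\sigma_h^2|\le4\beta\tau_i$. Hence $\tau_{i+1}^2\ge\sigma_h^2$. Also $\tau_{i+1}^2\ge4\beta\tau_i\ge\beta^2$, and
\[
\tau_{i+1}^2\le\sigma_h^2+8\beta\tau_i\le c_i\big(\sigma_h^2+8\beta\sigma_h+64\beta^2\big)\le c_{i+1}^2(\sigma_h+8\beta)^2.
\]
This proves \eqref{eq:tau} for $i+1$.

With probability at least $1-\delta/T$, both \eqref{eq:tau} and \eqref{eq:round} therefore hold for $i=R$. The choice of $R$ gives $c_R\le2$, so $\mu^{(R)}$ satisfies \eqref{eq:moments} on $\cK$. Both components of $\mu^{(R)}$ are linear in $\phi$. Lemma~\ref{lem:extend} now shows that the output is an upper estimate.

It remains to count samples. We have $1/\beta\le160JH^{3/2}/\epsilon$, and each of $J$, $H$ and $\log(2H/\epsilon)$ is $O(T)$. Hence $\log(1/\beta)=O(T)$ and $R=O(J)$. By \eqref{eq:logM}, each call to \textsc{Regress} has $\Lambda=O(D+\iota)$. It therefore uses $O(K(D+\iota)B/\theta^2)$ samples, whatever the outcomes of earlier rounds.
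\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $B_t\le\theta$, then $g_t$ is an upper estimate at no cost. For every other $t$, condition on the samples drawn before call $t$. They determine $\Delta_t$, which takes values in $[0,B_t]$, so Lemma~\ref{lem:inner} applies. By a union bound, all the $g_t$ are upper estimates with probability at least $1-\delta$. On this event, $\wh\pi$ is $\epsilon$-optimal by Proposition~\ref{prop:outer}. The number of samples is
\[
O\Big(\frac{K(D+\iota)J}{\theta^2}\sum_{t=1}^TB_t\Big)=O\Big(K(D+\iota)\cdot\frac{J^4H^3}{\epsilon^2}\Big).\qedhere
\]
\end{proof}

\end{document}
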